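\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Infinite Chains of Kinematic Points with Unequal Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, in the state space $\ell^\infty$, an infinite chain of cars that steer toward their two neighbours with gains that are nonnegative and bounded but otherwise arbitrary. The worst-case speed at time $t$ is bounded above and below by one function computed from finite blocks of cars. The two bounds agree up to universal constants, a fixed rescaling of time, and a term of order $1/t$. A necessary and sufficient condition follows for each decay rate $t^{-\alpha}$, $0<\alpha\le1$. Provided no finite group of cars ignores all the others, we also characterize, by explicit weighted averages, the initial positions that lead to uniform rendezvous.
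\end{abstract}

\section{Introduction}

The vehicles in a long formation are seldom identical, and it is natural to ask how much of the theory of infinite chains survives when they differ. This paper addresses that question for kinematic points with nearest-neighbour coupling.

Let $q_n\in\mathbb R$ be the position of car $n$, and suppose that
\begin{equation}\label{model}
\dot q_n=a_n(q_{n-1}-q_n)+b_n(q_{n+1}-q_n),\qquad n\in\mathbb Z .
\end{equation}
Throughout the paper the gains satisfy, for some constant $\gamma>0$,
\begin{equation}\label{gains}
a_n\ge0,\qquad b_n\ge0,\qquad a_n+b_n\le\gamma .
\end{equation}
We write (\ref{model}) as $\dot q=Aq$ in $\ell^\infty$. The induced norm
\[
N(t)=\|A\e^{At}\|
\]
is the worst-case speed at time $t$, over all cars and all initial positions in $[-1,1]$.

Feintuch and Francis \cite{FF} treated two choices of gains: \emph{serial pursuit}, $a_n=1$, $b_n=0$, and the \emph{symmetric chain}, $a_n=b_n=1$. They proved in both cases that $N(t)\to0$, and hence that $q(t)\to0$ when $q(0)\in A\ell^\infty$. Paunonen and Seifert \cite{PS1,PS2} found the rates, $t^{-1/2}$ and $t^{-1}$ respectively, and characterized the initial positions from which these two chains rendezvous.

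We obtain such results for general gains. To a finite block $J$ of cars we attach a delay $\tau(J)$ and a spread $w(J)$. Theorem~\ref{thm:rate} says that $N(t)$ is the reciprocal of the least spread among blocks of delay at least $t$, up to universal constants, a fixed rescaling of $t$, and an error $O(1/t)$. Theorem~\ref{thm:rdv} assumes that no finite group of cars ignores the rest. It says that the cars converge uniformly to a point $c$ exactly when certain weighted averages of their initial positions tend uniformly to $c$. It also gives rates of rendezvous and identifies $A\ell^\infty$. Two examples, justified in Section~\ref{sec:ex}, show that unequal gains produce new behaviour.

\begin{example}\label{ex:serial}
Let $b_n=0$ and $a_n=(1+|n|)^{-d}$ with $d\ge0$. Then $N(t)$ has exact order $t^{-(1+2d)/(2+2d)}$. So every exponent between the two known ones occurs.
\end{example}

\begin{example}
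Let $a_n=b_n>0$, so that each car heads for the midpoint of its neighbours with its own gain. The rate $1/t$ can now fail. We always have $N(t)=O(\sqrt{\log t}/t)$, and for some gains this order is attained along a sequence of times.
\end{example}

Earlier work, including the origins of the tools we use, is discussed in Section~\ref{sec:lit}.

\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the $\ell^\infty$ norm and the norm it induces, $\one$ for the sequence of ones, and $j$ for $\sqrt{-1}$. The induced norm of a matrix is the supremum of its absolute row sums, whether sequences are real or complex. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

\subsection{The Operator $A$}

The matrix $A+\gamma I$ has nonnegative entries and row sums $\gamma$. Hence the spectrum of $A$ lies in the disk $|s+\gamma|\le\gamma$, and $\e^{At}$ is a stochastic matrix. In particular $\|\e^{At}\|=1$ and $N$ is nonincreasing. If $X_t$ is the Markov process on $\mathbb Z$ with generator $A$ and $X_0=n$, then $(\e^{At}x)_n=\mathbb E\,x_{X_t}$.

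Adding $\delta>0$ to every gain makes all gains positive and changes $A$ by at most $4\delta$ in norm. An argument \emph{by continuity} means letting $\delta\to0$.

\subsection{Blocks, Delay, and Spread}\label{sec:blocks}

A {\bf block} is a nonempty set $J=(l,r)=\{l+1,\dots,r-1\}$. Let $A_J$ be the corresponding principal submatrix of $A$. It governs the cars of $J$ when cars $l$ and $r$ are held at the origin. The block is {\bf nonsingular} if $A_J$ is invertible, and the chain is {\bf nonsingular} if all its blocks are.

The chain is nonsingular if and only if there are no $i\le k$ with $a_i=b_k=0$, that is, no finite group of cars ignores the rest. Indeed, such a group gives a block with zero row sums. Conversely, a null vector of $A_J$, extended by zero, can be taken to have a positive maximum, and a maximal run $i,\dots,k$ of indices attaining it must have $a_i=b_k=0$.

The eigenvalues of $A_J$ lie in $|s+\gamma|\le\gamma$. They are real, since replacing the off-diagonal pairs by $\sqrt{b_ka_{k+1}}$ does not change the characteristic polynomial. For a nonsingular block, therefore,
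\[
G_J=-A_J^{-1}=\int_0^\infty \e^{A_Jt}\,dt
\]
has positive eigenvalues $\theta_i$, the time constants of the block. Define its {\bf delay}, its {\bf spread}, and a polynomial by
\[
\tau(J)=\tr G_J=\sum_i\theta_i,\qquad
w(J)=(\tr G_J^2)^{1/2}=\Big(\sum_i\theta_i^2\Big)^{1/2},\qquad
P_J(s)=\prod_i(1+s\theta_i).
\]
Thus $P_J(s)=\det(sI-A_J)/\det(-A_J)$. For the empty set put $\tau=w=0$ and $P=1$.

The entries of $\e^{A_Jt}$ are nonnegative and increase with $J$. So sub-blocks of nonsingular blocks are nonsingular, and the entries of $G_J$, as well as $\tau(J)$ and $w(J)$, increase with $J$. In particular $G_J(k,k)\ge1/\gamma$, which gives
\begin{equation}\label{crude}
|J|\le\gamma\,\tau(J),\qquad w(J)^2\ge\sum_{k\in J}G_J(k,k)^2\ge\tau(J)/\gamma .
\end{equation}

\subsection{Formulas for Positive Gains}

Suppose all gains are positive. Choose $\mu_n>0$ with $\mu_nb_n=\mu_{n+1}a_{n+1}$, and let $\rho_n=1/(\mu_nb_n)$. For $J=(l,r)$ put
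\[
h_k=\frac{\rho_l+\dots+\rho_{k-1}}{\rho_l+\dots+\rho_{r-1}},\qquad
\nu_k=(\rho_l+\dots+\rho_{r-1})\mu_k .
\]
Then $0=h_l<\dots<h_r=1$ and
\begin{equation}\label{slopes}
\nu_k(Ay)_k=\frac{y_{k+1}-y_k}{h_{k+1}-h_k}-\frac{y_k-y_{k-1}}{h_k-h_{k-1}},\qquad k\in J .
\end{equation}
It follows that $Ah=0$ on $J$ and that
\begin{equation}\label{green}
G_J(i,k)=h_{\min(i,k)}\,(1-h_{\max(i,k)})\,\nu_k .
\end{equation}
In terms of the odds $o_k=h_k/(1-h_k)$,
\begin{equation}\label{odds}
G_J(i,k)G_J(k,i)=\frac{o_i}{o_k}\,G_J(i,i)G_J(k,k),\qquad i\le k .
\end{equation}

\section{Decay of the Velocities}

Define, with $\inf\emptyset=\infty$,
\[
W(t)=\inf\{w(J): J \text{ is a nonsingular block and } \tau(J)\ge t\}.
\]

\begin{theorem}\label{thm:rate}
For all gains satisfying (\ref{gains}) and all $t>0$,
\[
\frac1{6\,W(4t)}-\frac2t\ \le\ \|A\e^{At}\|\ \le\ \frac{40}{W(t/2)}+\frac8t .
\]
\end{theorem}

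By (\ref{crude}), $W(t)\ge\sqrt{t/\gamma}$, so $N(t)\to0$ for every chain. Gains may vanish, so the theorem also covers finite chains, with constants independent of their length. We prove the upper bound in the first two subsections and the lower bound in the third.

\subsection{Reduction to steps}

Let $y^k$ be the step with $y^k_n=0$ for $n<k$ and $y^k_n=1$ for $n\ge k$.

\begin{lemma}\label{lem:steps}
$N(t)\le4\sup_{n,k}|(A\e^{At}y^k)_n|$.
\end{lemma}

\begin{proof}
Split $A=D+A^-+A^+$ into its diagonal, subdiagonal and superdiagonal parts. By the Lie product formula, $\e^{At}$ is the norm limit of
\[
\big[\e^{Dt/m}(I+tA^-/m)(I+tA^+/m)\big]^m .
\]
None of these factors increases the number of sign changes of a row vector $u$, zeros being ignored. This is clear for the first. The second produces $z_k=u_k+c_ku_{k+1}$ with $c_k\ge0$. Inserting each $z_k$ between $u_k$ and $u_{k+1}$ creates no sign change, and neither does deleting the $u_k$ afterwards. The third factor is similar.

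Row $n$ of $A$ has at most two sign changes. This property is preserved under limits, so it holds for row $n$ of $A\e^{At}$. That row is summable with sum zero, and its sum over the indices $\ge k$ is $\phi(k)=(A\e^{At}y^k)_n$. Cut the row at suitable $k_1\le k_2$ into three pieces of constant sign. Its absolute sum is then $|\phi(k_1)|+|\phi(k_1)-\phi(k_2)|+|\phi(k_2)|$.
\end{proof}

\subsection{The response to a step}

The speed of a car can be bounded using only the block between that car and the step, whatever the rest of the chain is.

\begin{lemma}\label{lem:response}
Suppose all gains are positive. Let $n<k$, $J=(n,k)$, and $v(t)=(A\e^{At}y^k)_n$. Then
\begin{enumerate}
\item $|v(t)|\le1/(t-\tau(J))$ for $t>\tau(J)$;
\item $|v(t)|\le10/w(J)$ for all $t>0$, if $J$ is not empty.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $m$ let $B$ be the matrix of the finite chain of cars $-m,\dots,m$ with $a_{-m}$ and $b_m$ replaced by zero. Then $B\one=0$, $B_J=A_J$, and $\|B\|\le2\gamma$. Each term of the power series of $(B\e^{Bt}y^k)_n$ agrees with that of $v(t)$ once $m$ is large. So it suffices to prove the bounds with $B$ in place of $A$.

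Conjugation by $\mathrm{diag}(\sqrt{\mu_i})$ makes $B$ symmetric and negative semidefinite. For a proper sub-block $L$, the matrix $B_L$ is invertible by the maximum argument of Section~\ref{sec:blocks}. Hence each diagonal entry of $(sI-B_L)^{-1}$ has the form
\begin{equation}\label{form}
\sum_i\frac{c_i}{1+s\eta_i},\qquad c_i\ge0,\quad \eta_i>0 .
\end{equation}
Let $u(s)=s(sI-B)^{-1}y^k$. Its poles lie on the open negative real axis, and $u_n$ is the Laplace transform of $v$.

\emph{Step 1: a factorization.} Let $\Sigma$ be the sector $|\arg s|\le3\pi/4$. Put $\kappa=1$ if $\operatorname{Re}s\ge0$ and $\kappa=\sqrt2$ in the rest of $\Sigma$. If $z$ and $z'$ are nonnegative combinations of $1$ and $s$, the angle between them is at most $|\arg s|$, so
\begin{equation}\label{cone}
|z|\le\kappa|z+z'| .
\end{equation}
We claim that
\begin{equation}\label{factor}
u_n(s)=\frac{H(s)}{P_J(s)},\qquad |H(s)|\le\kappa^2\ \text{ on }\Sigma,
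\end{equation}
where $H$ is rational with poles only on the open negative real axis.

Let $L=\{-m,\dots,k-1\}$. The rows of $(sI-B)u=sy^k$ indexed by $L$ give
\begin{equation}\label{left}
u_i=b_{k-1}(sI-B_L)^{-1}(i,k-1)\,u_k,\qquad i\in L .
\end{equation}
Since $B\one=0$, the coefficient of $u_k$ equals $1$ at $s=0$. In particular $u_{k-1}=f_-u_k$, where $f_-$ has the form (\ref{form}) with $\sum c_i=1$. The same argument for $\one-u$ to the right of $k$ gives $1-u_{k+1}=f_+(1-u_k)$, with $f_+$ of the same kind. Row $k$ now yields
\[
u_k=\frac{Z_+}{Z_++Z_-},\qquad Z_-=a_k(1-f_-),\quad Z_+=s+b_k(1-f_+).
\]
Because
\[
1-\frac1{1+s\eta}=\frac{s\eta+|s|^2\eta^2}{|1+s\eta|^2},
\]
both $Z_+$ and $Z_-$ are nonnegative combinations of $1$ and $s$. Thus $|u_k|\le\kappa$ by (\ref{cone}).

Next let $g(s)=(sI-B_L)^{-1}(n,n)$. Cramer's rule for a tridiagonal matrix gives
\[
b_{k-1}(sI-B_L)^{-1}(n,k-1)=\frac{b_n\cdots b_{k-1}\,g(s)}{\det(sI-A_J)}=\frac{g(s)}{g(0)P_J(s)},
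\]
where the last equality uses the value $1$ at $s=0$. By (\ref{form}) and (\ref{cone}), $|g(s)|\le\kappa g(0)$. So (\ref{left}) gives (\ref{factor}) with $H=u_kg/g(0)$.

\emph{Step 2: the first bound.} Write $\tau=\tau(J)$ and $w=w(J)$. On the boundary of $\Sigma$ we have $s=\xi(-1\pm j)$ with $\xi\ge0$, and
\[
|1+s\theta|^2=1-2\xi\theta+2\xi^2\theta^2\ge\e^{-2\xi\theta}.
\]
Hence $|P_J(s)|\ge\e^{-\xi\tau}$. Inverting the Laplace transform along this boundary,
\[
|v(t)|\le\frac{2\sqrt2}{\pi}\int_0^\infty\e^{-\xi(t-\tau)}\,d\xi\le\frac1{t-\tau}.
\]

\emph{Step 3: the second bound.} Suppose first that $\theta_i^2\le w^2/2$ for all $i$. By concavity,
\[
\log(1+\omega^2\theta_i^2)\ge\frac{2\theta_i^2}{w^2}\log(1+\omega^2w^2/2).
\]
Summing gives $|P_J(j\omega)|\ge1+\omega^2w^2/2$. Inversion along the imaginary axis then gives $|v(t)|\le1/(\sqrt2\,w)$.

Otherwise, say $\theta_1>w/\sqrt2$. By (\ref{cone}) and (\ref{factor}), $|H(s)/(1+s\theta_1)|\le4/(w|s|)$ on $\Sigma$. Invert this function along the arc $|s|=1/t$ in $\Sigma$ and the two boundary rays beyond the arc. The result has modulus at most
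\[
\frac4{2\pi w}\Big(\frac{3\pi\e}2+2\int_1^\infty\e^{-\xi/\sqrt2}\,\frac{d\xi}{\xi}\Big)
\le\frac2{\pi w}\Big(\frac{3\pi\e}2+2\sqrt2\Big)<\frac{10}w
\]
for every $t>0$. Each remaining factor $1/(1+s\theta_i)$ acts by convolution with a probability density, which preserves this bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Let $n<k$ and $J=(n,k)$. If $J$ is empty or nonsingular, Lemma~\ref{lem:response} extends to nonnegative gains by continuity. It gives $|v(t)|\le2/t$ when $\tau(J)\le t/2$, and $|v(t)|\le10/W(t/2)$ otherwise. If $J$ is singular, its spread in the perturbed chain tends to infinity, so $v(t)=0$. For $n\ge k$, use $Ay^k=-A(\one-y^k)$ and reverse the numbering of the cars. Lemma~\ref{lem:steps} finishes the proof.
\end{proof}

\subsection{A persistent oscillation}

A block whose delay is much larger than its spread sustains an oscillation of frequency $1/w$ for a time comparable to $\tau$.

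\begin{lemma}\label{lem:wave}
If a nonsingular block has delay $\tau$ and spread $w$ with $\tau>48w$, then
\[
N(\tau/4)\ge\frac1{6w},\qquad \big\|(jw^{-1}I-A)^{-1}\big\|\ge\frac{\tau}{28}.
\]
\end{lemma}

\begin{proof}
By continuity we may take all gains positive. Let the block be $J=(l,r)$, and put $t_0=\tau/4$ and $t_1=t_0+\pi w$.

\emph{Step 1: choice of a car.} On the set $C$ where $1/10\le h_k\le9/10$, the odds vary by a factor of at most $81$. So (\ref{odds}) gives $\sum_{k\in C}G_J(k,k)\le9w$. Reversing the numbering if necessary, we may assume that the cars with $h_k>9/10$ contribute at least $(\tau-9w)/2$ to $\tr G_J$. Let $n$ be the first of them. Since the entries of $G_J$ increase with the block,
\begin{equation}\label{remaining}
\tau-\tau((l,n))\ge\sum_{k=n}^{r-1}G_J(k,k)\ge\frac{\tau-9w}2 .
\end{equation}

\emph{Step 2: the exit time.} Define $\psi_l(s)=0$ and $\psi_k(s)=h_kP_{(l,k)}(s)$ for $l<k\le r$. Then $A\psi=s\psi$ on $J$. Indeed, by the three-term recurrence for determinants, the sequence $\det(sI-A_{(l,k)})/(b_{l+1}\cdots b_{k-1})$, extended by $0$ at $k=l$, solves this equation. At $s=0$ it equals $h_k/h_{l+1}$, so in general it equals $\psi_k(s)/h_{l+1}$.

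Start $X_t$ at $n$ and let $\zeta$ be its exit time from $J$. Dynkin's formula gives
\begin{equation}\label{dynkin}
\psi_n(s)=\mathbb E\big[\e^{-s(t\wedge\zeta)}\psi_{X_{t\wedge\zeta}}(s)\big],\qquad s\in\mathbb C,\ t\ge0 .
\end{equation}
The case $s=0$ shows that $\Pr(X_\zeta=l)=1-h_n<1/10$. Now take $s=1/w$. From $\e^{\xi-\xi^2/2}\le1+\xi\le\e^\xi$ for $\xi\ge0$ we get $\psi_n(s)\le\e^{s\tau((l,n))}$ and $\psi_r(s)\ge\e^{s\tau-1/2}$. By (\ref{dynkin}) and (\ref{remaining}),
\[
\Pr(\zeta\le t_1,\ X_\zeta=r)\le\e^{st_1}\frac{\psi_n(s)}{\psi_r(s)}
\le\exp\Big(5+\pi-\frac{\tau}{4w}\Big)\le\e^{\pi-7}<\frac1{40}.
\]
Altogether $\Pr(\zeta\le t_1)\le1/8$.

\emph{Step 3: the oscillation.} Take $s=j/w$. For $l<k\le r$ we have $w((l,k))\le w$, and so $1\le|P_{(l,k)}(s)|\le\e^{1/2}$. Let $x$ be $\psi(s)$, extended by zero and scaled to have norm $1$. Then $|x_n|\ge0.9\,\e^{-1/2}>0.54$. Put $q(t)=\e^{At}x$. By (\ref{dynkin}), $\e^{st}x_n$ is the expectation of a random variable of modulus at most $1$ that equals $x_{X_t}$ when $\zeta>t$. Therefore
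\begin{equation}\label{track}
|q_n(t)-\e^{st}x_n|\le\tfrac14,\qquad 0\le t\le t_1 .
\end{equation}
Since $\e^{st_1}=-\e^{st_0}$,
\[
\pi wN(t_0)\ge|q_n(t_1)-q_n(t_0)|\ge2(0.54)-\tfrac12>\frac\pi6 .
\]
This is the first assertion. For the second, use the identity
\[
\int_0^{t_0}\e^{-st}q(t)\,dt=(sI-A)^{-1}\big(x-\e^{-st_0}q(t_0)\big).
\]
By (\ref{track}), component $n$ of the left side has modulus at least $0.29\,t_0$. The right side has norm at most $2\|(sI-A)^{-1}\|$, and $0.29/8>1/28$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Consider a nonsingular block with $\tau\ge4t$. If $w\ge t/12$, then $1/(6w)\le2/t$. If $w<t/12$, then Lemma~\ref{lem:wave} gives $1/(6w)\le N(\tau/4)\le N(t)$. Take the supremum over such blocks.
\end{proof}

\subsection{Power laws}

\begin{corollary}\label{cor:power}
Assume (\ref{gains}) and let $0<\alpha\le1$. The following are equivalent.
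\begin{enumerate}
\item[(a)] $N(t)=O(t^{-\alpha})$ as $t\to\infty$.
\item[(b)] $\|(j\omega I-A)^{-1}\|=O(|\omega|^{-1/\alpha})$ as $\omega\to0$.
\item[(c)] There is $c>0$ such that $w(J)\ge c\,\tau(J)^\alpha$ for every nonsingular block $J$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a) and let $(j\omega I-A)y=x$. Integrating the derivative of $\e^{(A-j\omega I)t}y$ gives $\|y\|\le\|\e^{At}y\|+t\|x\|$. Also $|\omega|\,\|\e^{At}y\|\le\|x\|+N(t)\|y\|$. Choose $t=O(|\omega|^{-1/\alpha})$ with $N(t)\le|\omega|/2$. Then $\|y\|\le2(t+1/|\omega|)\|x\|$, which is (b).

Assume (b). The bound extends to $0<\omega\le\gamma$, since the resolvent is continuous there. By (\ref{crude}), $w\ge1/\gamma$ for every nonsingular block. Lemma~\ref{lem:wave} thus gives $\tau\le\max\{48w,Cw^{1/\alpha}\}$ for a constant $C$, and (c) follows. Finally, (c) implies (a) by Theorem~\ref{thm:rate}.
\end{proof}

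For $\alpha=1$ this says that $\e^{At}$ is a bounded analytic semigroup on $\ell^\infty$ exactly when $(\tr G_J)^2/\tr G_J^2$ is bounded over the nonsingular blocks. Condition (c) is also robust. If two chains with positive bounded gains have $\mu_n\asymp\mu_n'$ and $\rho_n\asymp\rho_n'$, then by (\ref{green}) their matrices $G_J$ have comparable entries. So they satisfy (a) for the same values of $\alpha$.

No nonsingular chain satisfies (a) with $\alpha>1$. Otherwise $N$ would be integrable, and $\e^{At}$ would converge in norm to a stochastic matrix $\Pi$ with $A\Pi=0$. The columns of $\e^{At}$, and hence of $\Pi$, tend to zero at $\pm\infty$. The maximum argument of Section~\ref{sec:blocks} would then give $\Pi=0$, a contradiction.

\section{Rendezvous}

In this section the chain is nonsingular. We weight the cars of a block by the diagonal of $G_J$:
\[
S_J(x)=\sum_{k\in J}G_J(k,k)\,x_k,\qquad \avg_Jx=\frac{S_J(x)}{\tau(J)},
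\]
with $S_\emptyset=0$.

\begin{theorem}\label{thm:rdv}
Assume (\ref{gains}) and that the chain is nonsingular. Let $q(0)\in\ell^\infty$ and $c\in\mathbb R$.
\begin{enumerate}
\item $q(t)\to c\one$ in $\ell^\infty$ if and only if
\[
\lim_{T\to\infty}\ \sup_{\tau(J)\ge T}|\avg_Jq(0)-c|=0 .
\]
\item Let $0<\beta\le1$ and $C>0$. Let $E(t)$ be the supremum of $\|q(t)-c\one\|$ over all $q(0)\in\ell^\infty$ such that $|\avg_Jq(0)-c|\le C\tau(J)^{-\beta}$ for every block. Then
\[
\frac{N(2t)}{4N(t)}\,C\,N(t)^\beta\le E(t)\le12\,C\,N(t)^\beta .
\]
\item A sequence $x\in\ell^\infty$ belongs to $A\ell^\infty$ if and only if $\sup_J|S_J(x)|<\infty$.
\end{enumerate}
\end{theorem}

The bounds in part 2 have the same order whenever $N(2t)\asymp N(t)$. The proof compares averages over cars with averages over time. For $T>0$ define
\[
K(x,T)=\sup_J\frac{|S_J(x)|}{T+\tau(J)} .
\]

\begin{lemma}\label{lem:K}
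For a nonsingular chain and $x,y\in\ell^\infty$,
\begin{gather}
|S_J(Ay)|\le4\|y\|\quad\text{for every block }J,\label{SA}\\
\tfrac14K(x,T)\le\|(I-TA)^{-1}x\|\le6K(x,T).\label{K}
\end{gather}
\end{lemma}

\begin{proof}
For positive gains, (\ref{slopes}), (\ref{green}) and summation by parts give
\[
S_J(Ay)=\sum_{k=l}^{r-1}(h_k+h_{k+1}-1)(y_{k+1}-y_k).
\]
The coefficients increase with $k$ and lie in $[-1,1]$. A second summation by parts gives (\ref{SA}), and the general case follows by continuity. With $z=(I-TA)^{-1}x$ we have $x=z-TAz$, so $|S_J(x)|\le(\tau(J)+4T)\|z\|$. This is the left inequality in (\ref{K}).

For the right inequality, write $K=K(x,T)$. For positive gains and $n\in J=(l,r)$,
\[
(G_Jx)_n=S_J(x)-h_nS_{(l,n)}(x)-(1-h_n)S_{(n,r)}(x).
\]
To check the coefficient of $x_k$ for $k<n$, note from (\ref{green}) that $h_nG_{(l,n)}(k,k)=h_k(h_n-h_k)\nu_k$. Subtracting this from $G_J(k,k)$ leaves $h_k(1-h_n)\nu_k=G_J(n,k)$. The case $k>n$ is symmetric. Thus $|(G_Jx)_n|\le|S_J(x)|+\max\{|S_{(l,n)}(x)|,|S_{(n,r)}(x)|\}$. This inequality extends by continuity to every nonsingular chain, and gives
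\begin{equation}\label{GJ}
|(G_Jx)_n|\le2K\,(T+\tau(J)).
\end{equation}

We now write the resolvent as an average of the matrices $G_J$. Fix $n$ and a block $L\ni n$, and put $M=-A_L$ and $\lambda=1/T$. The expansion in principal minors
\begin{equation}\label{minors}
\det(\lambda I+M)=\sum_{F\subseteq L}\lambda^{|L\setminus F|}\det M_F
\end{equation}
holds for every square matrix, with $\det M_\emptyset=1$. In our case $M_F$ is the direct sum of the matrices $-A_J$ over the maximal blocks $J$ of $F$. So the numbers
\[
p_F=\frac{\lambda^{|L\setminus F|}\det M_F}{\det(\lambda I+M)}
\]
are positive and sum to $1$. Differentiating (\ref{minors}) with respect to the entries of $M$ gives $(\lambda I+M)^{-1}=\sum_Fp_FM_F^{-1}$, where each inverse is padded with zeros. Let $J(F)$ be the maximal block of $F$ containing $n$, or the empty set if $n\notin F$. Then
\begin{equation}\label{mix}
\big((\lambda I-A_L)^{-1}x\big)_n=\sum_{F\ni n}p_F\,(G_{J(F)}x)_n .
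\end{equation}

For $k\in J(F)$, Cramer's rule gives $p_FG_{J(F)}(k,k)=Tp_{F\setminus\{k\}}$. A given set $F'$ arises as $F\setminus\{k\}$ with $k\in J(F)$ in at most two ways, because $k$ must be the first integer outside $F'$ met on going left, or on going right, from $n$. Consequently
\[
\sum_Fp_F\,\tau(J(F))\le2T .
\]
By (\ref{GJ}), the quantity (\ref{mix}) therefore has modulus at most $6KT$. As $L$ increases to $\mathbb Z$ it converges to $((\lambda I-A)^{-1}x)_n$, by dominated convergence in the Neumann series in powers of $(A_L+\gamma I)/(\lambda+\gamma)$. Multiplying by $\lambda$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rdv}]
Put $x=q(0)-c\one$ and $z_T=(I-TA)^{-1}x$. From $x=z_T-TAz_T$ we get $\|\e^{At}x\|\le(1+TN(t))\|z_T\|$. Since $A\ne0$ we have $N(t)>0$, and the choice $T=1/N(t)$ in (\ref{K}) gives
\begin{equation}\label{master}
\|q(t)-c\one\|\le12\,K\big(x,1/N(t)\big).
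\end{equation}

(1) We have
\[
|\avg_Jx|\le2K(x,\tau(J)),\qquad
\frac{|S_J(x)|}{T+\tau(J)}\le\min\Big\{|\avg_Jx|,\ \frac{\tau(J)\|x\|}{T}\Big\}.
\]
So the stated condition is equivalent to $K(x,T)\to0$ as $T\to\infty$. If it holds, then $q(t)\to c\one$ by (\ref{master}), since $N(t)\to0$. Conversely, if $\e^{At}x\to0$, then $z_T=T^{-1}\int_0^\infty\e^{-t/T}\e^{At}x\,dt\to0$, and $K(x,T)\to0$ by (\ref{K}).

(2) Since $\tau^{1-\beta}T^\beta\le T+\tau$, the hypothesis gives $K(x,T)\le CT^{-\beta}$. Now (\ref{master}) gives the upper bound. For the lower bound let $\|y\|=1$. By (\ref{SA}),
\[
|\avg_J(A\e^{At}y)|\le\min\{N(t),4/\tau(J)\}\le4N(t)^{1-\beta}\tau(J)^{-\beta}.
\]
So $x=\frac C4N(t)^{\beta-1}A\e^{At}y$ is admissible, and the supremum of $\|\e^{At}x\|$ over $y$ is the asserted bound.

(3) Necessity is (\ref{SA}). Conversely, let $|S_J(x)|\le C$ for all $J$. Then $\|Tz_T\|\le6C$ by (\ref{K}), and $A(-Tz_T)=x-z_T\to x$. Along some sequence $T\to\infty$, the vectors $-Tz_T$ converge componentwise to a bounded $y$. Since $A$ is tridiagonal, $Ay=x$.
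\end{proof}

\section{Serial and Symmetric Chains with Unequal Gains}\label{sec:ex}

\subsection{Serial pursuit}

Let $b_n=0$ and $a_n>0$. The chain is nonsingular and $A_J$ is triangular, so
\[
\tau(J)=\sum_{k\in J}\frac1{a_k},\qquad w(J)^2=\sum_{k\in J}\frac1{a_k^2},\qquad S_J(x)=\sum_{k\in J}\frac{x_k}{a_k}.
\]
Each car thus influences the rendezvous point in proportion to its time constant. For $a_n=1$ we recover the rate $t^{-1/2}$ and the Ces\`aro criterion of \cite{PS1,PS2}.

In Example~\ref{ex:serial}, let $R=\max_{k\in J}(1+|k|)$. Then $|J|\le2R$, and at least a quarter of the cars of $J$ have $1+|k|\ge R/2$. Hence $\tau\asymp|J|R^d$ and $w^2\asymp\tau R^d$. Moreover $\tau\le2R^{1+d}$, and the blocks $\{0,\dots,R-1\}$ attain this order. Therefore $W(t)\asymp t^{(1+2d)/(2+2d)}$ for large $t$. The exponent is less than $1$, so Theorem~\ref{thm:rate} gives the stated order of $N(t)$.

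Serial pursuit also shows that the upper bound in Theorem~\ref{thm:rate} needs some rescaling of time. For $m\ge2$ let $a_n=1/m$ when $m$ divides $n$, and $a_n=1$ otherwise. Then $W(m)\ge m$. But starting from the step $y^1$, car $m-1$ has speed $\e^{-m}m^{m-2}/(m-2)!\asymp m^{-1/2}$ at time $m$.

\subsection{The symmetric chain}

\begin{theorem}
If $a_n=b_n>0$ and the gains are bounded, then $N(t)=O(\sqrt{\log t}/t)$ as $t\to\infty$. For some such gains, $\limsup_{t\to\infty}tN(t)/\sqrt{\log t}>0$.
\end{theorem}

\begin{proof}
We may take $\mu_n=1/a_n$ and $\rho_n=1$. On $J=(l,r)$ the odds are $o_k=(k-l)/(r-k)\in[1/|J|,|J|]$. Divide $J$ into at most $1+2\log_2|J|$ classes, on each of which the odds vary by a factor of at most $2$. By (\ref{odds}), every class $C$ satisfies
\[
\Big(\sum_{k\in C}G_J(k,k)\Big)^2\le2\sum_{i,k\in C}G_J(i,k)G_J(k,i).
\]
The Cauchy--Schwarz inequality and (\ref{crude}) give $\tau^2\le2(1+2\log_2(\gamma\tau))\,w^2$. Thus $1/W(t)=O(\sqrt{\log t}/t)$, and Theorem~\ref{thm:rate} gives the first assertion.

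Now take $J=(0,m)$ with $a_k=(k/m)^2$. By (\ref{green}), $G_J(i,k)=\min(i,k)\,(m-\max(i,k))\,m/k^2$. Hence
\[
\tau=m\sum_{k\in J}\frac{m-k}k\asymp m^2\log m,\qquad
w^2\le m^4\sum_{i,k\in J}\max(i,k)^{-2}=O(m^4\log m).
\]
Form a chain containing disjoint translates of these blocks for all $m\ge2$, with gain $1$ elsewhere. For large $m$ we have $\tau/w\ge c\sqrt{\log\tau}$ with $c>0$ fixed. Lemma~\ref{lem:wave} then gives $tN(t)\ge\tau/(24w)$ at $t=\tau/4$.
\end{proof}

\section{Literature review}\label{sec:lit}

Theorems~\ref{thm:rate} and \ref{thm:rdv} strengthen Theorems 3 and 4(2) of \cite{FF}, where the question of describing $A\ell^\infty$ is also raised for serial pursuit. The closest later work is that of Paunonen and Seifert \cite{PS1,PS2,PS3,PS4}. Besides the two chains of \cite{FF}, it treats vehicles with higher-order dynamics and other $\ell^p$ spaces, which we do not. The vehicles there are identical, apart from a possible leader. Their criteria for convergence rest on the mean ergodic theorem and on \cite{LS}. These general tools describe the range of an operator and its closure through averages of its iterates. Lemma~\ref{lem:K} replaces such averages by explicit averages over blocks.

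For arbitrary gains, the upper bound $N(t)=O(t^{-1/2})$ already follows from Dungey's theorem \cite[Theorem 1.2]{Dun}, applied as in \cite{PS2}, because $I+A/\gamma$ is a contraction. That bound does not distinguish one chain from another. Sufficient conditions for the rate $1/t$, or its discrete-time analogue, are known in terms of volume growth and Gaussian bounds; see for example \cite{Blu}. Corollary~\ref{cor:power} gives a condition on the gains that is also necessary. The implication (a)$\Rightarrow$(b) in that corollary is standard. In the other direction, the general Banach space theorem, as stated in \cite[Theorem 2.10]{PS4}, gives only $O((\log t/t)^\alpha)$.

Several of our tools come from elsewhere. Delay and spread are, up to normalization, Elmore's delay and rise time \cite{Elm} for the transfer function $1/P_J$. The same sums of reciprocal eigenvalues give the time and window of cutoff for finite birth and death chains \cite{DS,CS}; see also \cite{DLP}. That work concerns the distance to a stationary distribution, and it suggested the form of Theorem~\ref{thm:rate}. The sign-change property in Lemma~\ref{lem:steps} and the passage-time formula behind (\ref{dynkin}) go back to Karlin and McGregor \cite{KM}. The factor $g/(g(0)P_J)$ in Lemma~\ref{lem:response} is a discrete form of Yamazato's factorization of hitting times \cite{Yam}. The weights $p_F$ give the law of the complement of the root set of a random spanning forest \cite{AG}, and the identity for the mean of $M_F^{-1}$ appears, for positive definite $M$, in \cite{MDK}.

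\section{Conclusion}

For nonnegative bounded gains, two traces attached to finite blocks determine the worst-case speed of the infinite chain, within the tolerances of Theorem~\ref{thm:rate}. For nonsingular chains, the diagonals of the same finite matrices determine whether and where the cars rendezvous uniformly. The estimates do not resolve $N(t)$ at times when it is much smaller than $1/t$. The proofs depend on the tridiagonal form of $A$ and the signs of the gains, so they leave open the corresponding problems for longer-range coupling, negative gains, and unequal vehicles with inertia.

\end{document}
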